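# Exact Segmentation by Total Variation Minimization with General Difference Stencils

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman, Li and Mariano showed that total variation minimization with horizontal and vertical differences recovers the edges of concentric squares with alternating values, if the noise is below an unspecified level. We allow any dimension $d\ge2$ and any finite weighted set of difference directions containing the coordinate directions. The image may be built from any convex bodies with disjoint boundaries, and in the plane also from nonconvex polygons. We find the limit, as the grid is refined, of the largest noise amplitude under which every pixel is segmented correctly. As an application we settle, on fine grids, the conjecture that diagonal differences preserve octagons. For centered dilates of the octagon generated by the four directions, it is true when the outer octagon spans less than $0.8448\ldots$ of the width of a square image, and false when it spans more.

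## 1 Introduction

A segmentation is *exact* when it puts every pixel in the correct region. Total variation minimization returns images that are flat on large sets, so one can ask which images it segments exactly, and how much noise it tolerates.

Coleman, Li and Mariano [11] studied this question for their Image Simplification problem. In two dimensions they proved exact recovery for concentric squares under three restrictions: only orthogonal differences are used, each region is a local maximum or minimum, and the noise is sufficiently small. They conjectured that adding diagonal differences makes the method preserve octagons. They also observed numerically that stronger regularization merges regions without moving the surviving edges.

One later approach treats the image as a function on a graph. This gives conditions for exact recovery [2, 19, 20] and a min-max formula for the solution [10]. The conditions must be checked again for each grid. For rectangular partitions with orthogonal differences, Zhang [21] gives pixelwise error bounds under Gaussian noise.

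A second approach works with continuous images. Much is known there about which shapes are preserved [6, 14]. Under noise, edges stay in thin tubes [8] or are slightly deformed [12], given suitable hypotheses. For orthogonal differences and rectilinear data the continuous and discrete problems coincide [16, 17], but this identification is lost with diagonal differences.

A third approach passes to the limit of fine grids. Discrete total variations converge to continuous ones [9], and so do suitable discrete curvature flows [7]. Octagons solve the eight-neighbor isoperimetric problem [5], and zonotopes solve the general one asymptotically [3]. Convergence of energies does not see the misplacement of a row of pixels, so it does not give exact segmentation.

Our main result, Theorem 3, shows that exact segmentation on fine grids is nevertheless governed by one number $\gamma$ computed from the continuous image. It applies to images made of convex bodies, or of a broad class of planar shapes, with disjoint boundaries. It gives the limiting tolerance to bounded noise with its exact constant. Theorems 1 and 2 find the sign of $\gamma$ for concentric zonotopes, away from one critical size. Together these results remove the first two restrictions of [11], quantify the third, and decide the octagon conjecture on fine grids.

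Section 2 sets up the problem and Section 3 states the results. The proofs are in the appendix.

## 2 Total Variation with a General Stencil

Let $d\ge2$. A *stencil* is a finite set $V\subset\mathbb Z^d\setminus\{0\}$ containing the coordinate vectors, with weights $w_v>0$. Put
$$\phi(\xi)=\sum_{v\in V}w_v|v\cdot\xi|,\qquad \mathrm{TV}(u;U)=\int_{\operatorname{int}U}\phi(Du),\qquad P(E)=\mathrm{TV}(1_E;\mathbb R^d).$$
We omit $U$ when it is the whole space. The symbol $|E|$ denotes volume, or cardinality for a set of pixels.

The *frame* $\Omega$ is a convex body whose chords parallel to the axes have lengths bounded away from zero, for instance a box. A *shape* is a convex body. When $d=2$ we also admit any closed Lipschitz domain bounded by a Jordan curve which, for each $v\in V$, consists of finitely many arcs on which $\det(\cdot,v)$ is monotone. Every simple polygon qualifies.

Let $K_1,\dots,K_m\subset\operatorname{int}\Omega$ be shapes with pairwise disjoint boundaries. The clean image is
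$$f=a_0+\sum_{j=1}^m a_j1_{K_j},\qquad s_j=\operatorname{sgn}a_j\ne0\quad(j\ge1).$$
Set $K_0=\Omega$ and $s_0=0$. The *parent* $K_{j'}$ of $K_j$ is the smallest of these sets strictly containing it. The *region* $R_j$ is $K_j$ with its children removed.

At resolution $N$, a set $E$ has pixels $E_N=NE\cap\mathbb Z^d$, and pixel $p$ has clean value $f(p/N)$. Each pair $(p,p+v)$ is a *link* of weight $w_v$. Let $\|Bu\|_1$ be the sum of $w_v|u(p+v)-u(p)|$ over the links in $\Omega_N$. Given noise $n$ and $\lambda>0$, we solve
$$\min_u\ \tfrac12\|u-f-n\|_2^2+\lambda N\|Bu\|_1. \tag{1}$$
If $\sigma$ is the residual norm of the solution, the same image is the unique solution of the Image Simplification problem
$$\min_u\|Bu\|_1\quad\text{s.t.}\quad\|u-f-n\|_2\le\sigma. \tag{2}$$

The segmentation is *exact* if the solution is constant on each region and its value on $R_j$ minus its value on $R_{j'}$ has sign $s_j$. The *tolerance* $\varepsilon_N(\lambda)$ is the largest $\varepsilon\ge0$ such that this holds whenever $\|n\|_\infty<\varepsilon$.

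As an example, take orthogonal differences and a square ring with inner side $k$ and outer side $l$, in an image that decreases outward. Raising the ring changes the total variation at rate $4l-4k\neq0$, so the ring must shift. Theorem 2 of [11] gives it shift zero and needs correction in this case. Boundaries have to be counted with signs.

Accordingly, for a function $u$ on $R_j$ define
$$G(u)=\mathrm{TV}(u;R_j)+s_j\int_{\partial K_j}u\,\phi(\nu)-\sum_{i:\,i'=j}s_i\int_{\partial K_i}u\,\phi(\nu),$$
where $\nu$ is the unit normal. Write $G(S)$ for $G(1_S)$. This is the change in total variation when $1_S$ is added to $f_s=\sum s_j1_{K_j}$. Set
$$h_j=\frac{G(R_j)}{|R_j|},\qquad F(u)=G(u)-h_j\int_{R_j}u,\qquad \operatorname{osc}(u)=\frac1{|R_j|}\iint_{R_j\times R_j}|u(x)-u(x')|.$$
The *margins* of the region and of the image are
$$\gamma_j=\inf_{S\subset R_j,\ 0<|S|<|R_j|}\frac{F(S)}{\operatorname{osc}(S)},\qquad \gamma=\min_{0\le j\le m}\gamma_j\in[-\infty,\infty). \tag{3}$$
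Here $\operatorname{osc}(S)=2|S||R_j\setminus S|/|R_j|$.

The discrete version $G_N(u)$ sums $w_v|u(p)-u(q)|$ over links within $R_j$. It adds $\pm w_vu(p)$ for each link from $p\in R_j$ to another region, with the plus sign when $f$ is larger at $p$. We define $h_j^N$, $F_N$, $\operatorname{osc}_N$ and $\gamma^N$ as above, with $NG_N$ in place of $G$ and sums over pixels in place of integrals.

## 3 Exact Segmentation of Noisy Images

Each stencil generates a zonotope
$$W=\sum_{v\in V}w_v[-v,v].$$
For unweighted orthogonal differences it is a cube.

**Theorem 1 (Nested Zonotopes)** *Let $0\in\operatorname{int}\Omega$. There is a $t_*>0$, depending only on the frame and the stencil, with the following property. If $K_j=t_jW$ with $t_1<\dots<t_m$, then for every choice of signs, $\gamma>0$ when $t_m<t_*$ and $\gamma<0$ when $t_m>t_*$. If $\Omega=tW$, then $t_*=t$.*

*In any image, suppose $K_j$ is a translate of $t'W$. Suppose it has either no child (put $t=0$) or one child, which is a translate of $tW$ and has the same sign. Then*
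$$\gamma_j=\frac12\left(d\,\frac{t'^{\,d-1}-t^{d-1}}{t'^{\,d}-t^d}-\frac{d-1}{t'}\right)>0. \tag{4}$$

The stencil in the conjecture of [11] is $\{(1,0),(0,1),(1,1),(1,-1)\}$. With unit weights, $W$ is the octagon $|x|\le3$, $|y|\le3$, $|x|+|y|\le4$.

**Theorem 2 (Nested Octagons)** *For this stencil with unit weights and $\Omega=[-1,1]^2$, we have $t_*=1/L_*$, where $L_*=3.5510\ldots$ is the larger root of*
$$(4+\sqrt{14})(L^2-7)=28(L-2).$$
*The critical ratio of octagon width to frame width is therefore $3/L_*=0.8448\ldots$*

These two theorems concern continuous images. The next theorem carries the margin over to the grid, for every image of Section 2. Let
$$c(\lambda)=\tfrac12\min_{j\ge1}\big(|a_j|-\lambda s_j(h_j-h_{j'})\big),$$
which is half the smallest contrast left after regularization.

**Theorem 3 (Noise Tolerance)** *For every stencil, frame and image as in Section 2, $\gamma^N\to\gamma$. For each $\lambda>0$,*
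$$\lim_{N\to\infty}\varepsilon_N(\lambda)=\max\{0,\ \min(\lambda\gamma,\ c(\lambda))\}.$$
*If $\gamma<0$, then for all large $N$ no $\lambda>0$ segments even the clean image exactly.*

So an image tolerates noise of an amplitude independent of the resolution, for some fixed $\lambda$, if and only if $\gamma>0$. Combining Theorems 1 and 3 also gives a statement about every strength of regularization.

**Corollary 1** *Let $K_j=t_jW$ with $t_1<\dots<t_m<t_*$ and arbitrary signs. There are $\kappa_0,\lambda_0>0$ and $N_0$ such that the following holds for $N\ge N_0$. For every $\lambda>0$ and every $n$ with $\|n\|_\infty\le\kappa_0\lambda$, the solution of (1) is constant on each region. If also $\lambda\le\lambda_0$, the segmentation is exact.*

In these images edges may disappear but never move, as was observed in [11]. Staircases of regions are recovered as well as alternating patterns. When $\|n\|_\infty<\kappa_0\lambda_0$, the interval of admissible $\lambda$ gives an interval of $\sigma$ in (2).

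For the nested squares of [11] no lower bound on the resolution is needed. With orthogonal differences, a pixel set has the same value of $G$ as the union of its unit squares, as in [16, 17]. Hence $\gamma^N\ge\gamma>0$, and the proof of Corollary 1 applies at every size.

## 4 Concluding Remarks

For the images considered here, the continuous margin determines the limiting noise tolerance of the discrete method. The frame matters: squares are preserved however much of a square frame they fill, while octagons that are too large cause the background to break up.

We give no rate of convergence in Theorem 3. When $\gamma=0$ we show only that the tolerance tends to zero. Junctions of three regions, and nonconvex shapes in dimension three or more, are not covered.

## 5 Appendix: proofs

We use compactness, lower semicontinuity, coarea, traces and strict approximation for functions of bounded variation [1]. By coarea and approximation, $\gamma_j$ is also the infimum of $F(u)/\operatorname{osc}(u)$ over smooth $u$ nonconstant on $R_j$. We also use two published inequalities.

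* Wulff's inequality [18]: $P(E)\ge d|W|^{1/d}|E|^{1-1/d}$ when $|E|<\infty$, with equality for translates of $tW$.
* The improved Poincaré inequality [13]: on a bounded connected Lipschitz domain $R$, with $\bar u$ the mean of $u$,
$$\int_R|u-\bar u|\le C\int_R\operatorname{dist}(x,\partial R)\,|\nabla u|. \tag{5}$$

Note that $\int|u-\bar u|\le\operatorname{osc}(u)\le2\int|u-\bar u|$. We take $N$ large enough that two regions are linked exactly when they are parent and child.

The first lemma is a form of the standard optimality conditions; compare [2, 19, 20].

**Lemma 1 (Optimality Conditions)** *Define $c_N(\lambda)$ like $c(\lambda)$, using $h_j^N$. Then $\varepsilon_N(\lambda)=\max\{0,\min(\lambda\gamma^N,c_N(\lambda))\}$. If $\gamma^N<0$, the clean image is never segmented exactly. An exact solution is given by*
$$u=f+\bar n_j-\lambda h_j^N\quad\text{on }R_j, \tag{6}$$
*where $\bar n_j$ is the mean of $n$ on $R_j$.*

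**Proof:** Let $u$ be constant on regions, with the correct signs. The derivative of (1) at $u$ in a direction $\psi$ is the sum over regions of $\langle u-f-n,\psi\rangle+\lambda NG_N(\psi)$. By coarea, $u$ is optimal exactly when each term vanishes on constants and is nonnegative on indicators. The first condition is (6). The second then reads
$$\lambda F_N(S)\ge\sum_{p\in S}(n(p)-\bar n_j)\quad\text{for all pixel sets }S\text{ in }R_j.$$
The supremum of the right side over $\|n\|_\infty<\varepsilon$ is $\varepsilon\operatorname{osc}_N(S)$. The image (6) has the correct signs for all such $n$ exactly when $\varepsilon\le c_N(\lambda)$. ■

### Nested zonotopes

**Proof of Theorem 1:** We use radial vector fields, as is standard for such shapes [14]. Let $\rho$ be the gauge of $W$, and put $I_t(u)=\int_{\partial(tW)}u\,\phi(\nu)$. Set
$$Z=g(\rho)\,x/\rho,\qquad g(r)=c_1r+c_2r^{1-d}.$$
Then $\operatorname{div}Z=dc_1$. Since $\phi$ is the support function of $W$, we have $|Z\cdot\xi|\le|g|\phi(\xi)$, and $Z\cdot\nu=g(t)\phi(\nu)$ on $\partial(tW)$. On the shell $A=\{t<\rho<t'\}$ the divergence theorem gives
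$$\mathrm{TV}(u;A)+g(t')I_{t'}(u)-g(t)I_t(u)-dc_1\int_Au=\int_A\big(\phi(\nabla u)+Z\cdot\nabla u\big)\ge\int_A(1-|g|)\,\phi(\nabla u). \tag{7}$$

For the region between $t_{j-1}W$ and $t_jW$, choose $g(t_{j-1})=s_{j-1}$ and $g(t_j)=s_j$. Taking $u=1$ shows $dc_1=h_j$, so the left side of (7) is $F(u)$. If both signs are $+1$, solving for the coefficients gives $c_1,c_2>0$, so $g>0$ and $g''>0$. Two signs $-1$ are symmetric. If the signs differ, then $c_1c_2<0$ and $g'$ never vanishes.

In each case $1-|g|\ge c\operatorname{dist}(x,\partial A)$, and (5) gives $\gamma_j>0$. The innermost region is handled by $g=s_1r/t_1$. If the frame is a dilate of $W$, the background is handled by taking $g=0$ on $\partial\Omega$.

Now take a general frame. Reversing all signs replaces $F(u)$ by $F(-u)$ and leaves the margins unchanged, so assume $s_m=-1$. The background $\Omega\setminus tW$ has
$$F_t(u)=\mathrm{TV}(u;\Omega\setminus tW)+I_t(u)-h(t)\int_{\Omega\setminus tW} u,\qquad h(t)=\frac{P(tW)}{|\Omega\setminus tW|}.$$
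Let $t<t'$ with $t'W\subset\operatorname{int}\Omega$, and put $\theta=h(t)/h(t')\in(0,1)$. Choose $g(t)=-1$ and $dc_1=h(t)$. Then $g'>0$, and $u=1$ in (7) gives $g(t')=-\theta$. Therefore
$$F_t(u)\ge\int_A(1-|g|)\,\phi(\nabla u)+(1-\theta)\,\mathrm{TV}(u;\Omega\setminus t'W)+\theta F_{t'}(u). \tag{8}$$

Let $t_*$ be the supremum of those $t$ with $tW\subset\operatorname{int}\Omega$ and $F_t\ge0$. For fixed $t'$, the trace and Poincaré inequalities give $F_{t'}(u)\ge-C\,\mathrm{TV}(u;\Omega\setminus t'W)$. Since $\theta\to0$ as $t\to0$, (8) shows $t_*>0$. For $t<t_*$, choose $t'>t$ with $F_{t'}\ge0$; then (8) and (5) give $\gamma_0>0$. For $t>t_*$ we have $\gamma_0<0$ by definition.

For (4), take the signs to be $+1$ and let $K$ be the child, possibly empty. Put $q(\tau)=d|W|^{1/d}\tau^{1-1/d}$, and let $\tau_0,\tau,\tau_1$ be the volumes of $K$, $K\cup S$, $K_j$. Here $G(S)=P(K\cup S)-P(K)$. In terms of divided differences, Wulff's inequality and $q'''>0$ give
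$$\frac{F(S)}{\operatorname{osc}(S)}\ge-\frac{\tau_1-\tau_0}2\,q[\tau_0,\tau,\tau_1]\ge-\frac{\tau_1-\tau_0}2\,q[\tau_0,\tau_1,\tau_1]=\frac{h_j-q'(\tau_1)}2 .$$
This is the right side of (4), and it is positive by strict concavity. It is approached when $K\cup S$ is a slightly shrunken copy of $K_j$. ■

### Nested octagons

**Proof of Theorem 2:** Rescale so that the octagon is $W$ and $\Omega=[-L,L]^2$, with $L>3$. Since $|W|=28$ and $P(W)=56$, we have $h=14/(L^2-7)$. We must decide whether
$$\mathrm{TV}(1_T;\Omega)\ge h|T|\quad\text{for all }T\subset\Omega\setminus W. \tag{9}$$
By Theorem 1, it suffices to show that (9) fails just below $L_*$ and holds at $L_*$.

For $2x_0\le\mu\le L+x_0$, let $C(x_0,\mu)=\{x_0\le x\le y\le L,\ x+y\ge\mu\}$. Put $a=2L-\mu$ and $b=L+x_0-\mu$, so that $0\le b\le a/2$. This set has area $a^2/4-b^2/2$. Its boundary off the frame and the diagonal has weighted length $2a-b$. Define
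$$E(a,b)=2a-b-h\Big(\frac{a^2}4-\frac{b^2}2\Big)=\frac{(hb-1)^2-1+4ha-(ha)^2/2}{2h}.$$
Then $E\ge0$ whenever $ha\le4+\sqrt{14}$. The second expression shows this for $ha\ge4-\sqrt{14}$, and $E\ge3a/2-ha^2/4$ shows it otherwise.

For $\mu=4$, the quantity $ha=28(L-2)/(L^2-7)$ decreases in $L$ and equals $4+\sqrt{14}$ at $L_*$. Just below $L_*$ we may take $b=1/h\approx0.40$, since $a\approx3.10$, and then $E<0$. The union of $C(x_0,4)$ and its reflection in the diagonal violates (9).

Now let $L=L_*$. It suffices to prove (9) within the quadrant $[0,L]^2$. Push each vertical section of $T$ to the top, and then each horizontal section to the right. This preserves area and keeps $T$ outside $W$.

These moves do not increase relative perimeter. Indeed, suppose a vertical line meets a polygonal boundary in $k\ge1$ points, with slopes $y_i'$. The new slope is $\sum\pm y_i'$, and
$$\phi\Big(\sum\pm y_i',1\Big)\le\phi\Big(\sum\pm y_i',k\Big)\le\sum\phi(y_i',1),$$
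because $\phi$ is a norm that is even in each coordinate. General sets follow by approximation.

Now $T$ lies above a decreasing curve, which crosses the diagonal at a point with $x+y\ge4$. We prove the inequality in the half $y\ge x$; the other half is the same. Along the curve, weighted length is $2|d(y-x)|+|d(x+y)|$.

If this half of the curve ends at $(0,y_0)$, then $y_0\ge3$. Its length is at least $2y_0+(4-y_0)\ge7$. This equals $h$ times the whole available area $(L^2-7)/2$.

Otherwise it ends at $(x_0,L)$. Let $\mu$ be the minimum of $x+y$ along it. This half of $T$ lies in $C(x_0,\mu)\setminus W$, and the length is at least $2a-b+(4-\mu)_+$. If $\mu\ge4$, then $E(a,b)\ge0$ finishes the proof.

If $\mu=4-r$ with $r>0$, the minimum is attained where $y\ge3$, so $x_0+r\le1$. Compare with $C(x_0+r,4)$, whose parameters are $(a-r,b)$. Our length bound exceeds the length for that set by $3r$. The area of $C(x_0,\mu)\setminus W$ exceeds its area by $(L-3)r$, since horizontal sections differ by $r$ above $y=3$ and agree below. As $h(L-3)<3$ and $E(a-r,b)\ge0$, (9) follows. ■

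### Passing to the grid

The difficulty in Theorem 3 comes from sets of $o(N^d)$ pixels near a boundary. For convex shapes we split such a set into lower-dimensional pieces and use induction on dimension. Reduction to facets is a familiar idea for continuous crystalline curvature [4, 15].

For the induction, Lemmas 2–4 allow any dimension $k$ and any finite weighted set $V$ of nonzero vectors generating $\mathbb Z^k$. Let $Q(A)$ be the total weight of the links of $\mathbb Z^k$ leaving $A$. We need three elementary facts.

(i) For finite nonempty $A$, we have $Q(A)\ge c|A|^{1-1/k}$.

(ii) For a convex body, $P(K)=2\sum w_v|v|\,|\pi_vK|$, where $\pi_v$ is projection onto $v^\perp$. Counting lattice lines gives $Q(K_N)\le N^{k-1}P(K)+CN^{k-2}$. A neighborhood of $\partial(NK)$ of bounded width has volume at most $CN^{k-1}$. The constants are uniform over bodies of bounded diameter.

(iii) Extend $1_A$ to be constant on unit cubes, and convolve it with the uniform probability measures on all the segments $[0,v]$. This is box spline smoothing. The result $\psi_A$ takes values in $[0,1]$, is supported within bounded distance of $A$, and satisfies
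$$\int\psi_A=|A|,\qquad \mathrm{TV}(\psi_A)\le Q(A).$$
The last bound holds because $\partial_v$ turns the factor $[0,v]$ into the difference in direction $v$. It also holds locally, and for general lattice functions.

The next lemma is a discrete form of the usual truncation argument for sets of finite perimeter.

**Lemma 2 (Cutting)** *Let $T\subset\mathbb Z^k$ be finite, $\Gamma\subset\mathbb R^k$ closed, $\ell=\max|v|$, and $J\ge1$ an integer. There is a partition $T=T'\cup T''$ in which $T'$ is farther than $\ell$ from $\Gamma$, $T''$ is within $J\ell$ of $\Gamma$, and the links between the parts have weight*
$$\omega\le C|T'|^{1-1/k}|T|^{1/k}/J.$$

**Proof:** Let $m_i$ count the points of $T$ farther than $i\ell$ from $\Gamma$. For some $1\le i\le J$ we have $m_i^{1/k}-m_{i+1}^{1/k}\le|T|^{1/k}/J$. Let $T'$ be the set counted by this $m_i$. At most $m_i-m_{i+1}\le km_i^{1-1/k}|T|^{1/k}/J$ of its points are linked to $T''$. ■

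Say that $K$ has *inner bound* $\kappa$ if
$$P(K\triangle T)\ge P(K)+\kappa|T|$$
for all $T\subset K$ in some fixed neighborhood of $\partial K$. Define an *outer bound* in the same way, with $T$ outside $K$. Say that $K$ has *global bound* $\kappa\le0$ if
$$\mathrm{TV}(\psi)\ge P(K)+\kappa\int_K(1-\psi)$$
for all compactly supported $\psi$ with values in $[0,1]$. A global bound is an inner bound.

A convex body has *long chords* if its chords parallel to stencil vectors have lengths bounded away from zero. An inner bound implies this. To see it, let $T$ be the union of the chords parallel to $v$ of length less than $r$. For small $r$, the set $T$ lies close to $\partial K$. The set $K\setminus T$ is convex, so (ii) gives $P(K)-P(K\setminus T)\ge2w_v|v||T|/r$. Thus $|T|=0$ for small $r$. Since chord length is upper semicontinuous, $T$ is then empty.

Let $K$ have long chords, and let $\rho$ be its gauge about an interior point, taken as the origin. At a point $x\ne0$ where $\rho$ is differentiable, put
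$$H(x)=\operatorname{span}\{v\in V:v\cdot\nabla\rho(x)=0\},\qquad\Lambda(x)=\rho(x)K\cap(x+H(x)).$$
The *leaf* $\Lambda(x)$ is the set where $\rho$ is least on $x+H(x)$. By the chord condition it is a convex body in that affine space, which has dimension less than $k$. The vector $\nabla\rho(x)$ is a subgradient throughout the leaf, so all points of differentiability in it have the same leaf. A subscript $H$ indicates a quantity computed in a translate of $H$ with the stencil $V\cap H$.

**Lemma 3 (Bounds on Leaves)** *Let $K$ be a convex body with long chords.*

*(a) If $K$ has inner bound $\kappa\le0$, then for almost every $x$ the leaf $\Lambda(x)$ has global bound $\kappa/\rho(x)$.*

*(b) If $K$ has outer bound $\kappa$, then $\mathrm{TV}_H(\psi)\ge(\kappa/\rho(x))\int\psi$ for every leaf $\Lambda(x)$ and every $\psi\ge0$ supported in its relative interior.*

**Proof:** Suppose $\rho_t$ is Lipschitz and equals $\rho$ outside a fixed compact set avoiding $0$. Suppose also that $\rho_t-\rho$ is $O(t)$ and has one sign. For small $t$, apply the scaled bound for $rK$ to $\{\rho_t\le r\}$ and integrate in $r$. By coarea,
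$$\Delta_t:=\int\big(\phi(\nabla\rho_t)-\phi(\nabla\rho)\big)\ge\kappa\int|\log\rho_t-\log\rho|. \tag{10}$$
This uses the inner bound if $\rho_t\ge\rho$ and the outer bound if $\rho_t\le\rho$.

Fix a point of differentiability $x_0$, let $H=H(x_0)$, and write $x=(y,z)\in H^\perp\times H$. By mollification it is enough to treat smooth $\psi$.

(a) Let $\mu(y)=\min_z\rho(y,z)$, with minimizing set $\Lambda_y$. The convex function $\mu$ has $\nabla\rho(x_0)$ as its only subgradient at $y_0$. Subdifferentials are upper semicontinuous. So on a ball $U$ around $y_0$, each $\partial_v\mu$ with $v\in V\setminus H$ has constant sign and is bounded away from zero. Take $0\le\chi\in C_c^\infty(U)$ and set
$$g=\mu(y)+t\chi(y)(1-\psi(z)),\qquad\rho_t=\max(\rho,g).$$

Consider a line in a direction $v\notin H$. For small $t$, the function $g$ is monotone on each maximal interval where $g>\rho$, and it agrees with $\rho$ at the ends. So the variation on this line does not increase.

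On a line in a direction $v\in H$, both $\mu$ and $\chi$ are constant, and
$$|\partial_v\rho_t|-|\partial_v\rho|=|\partial_vg|-|\partial_v\min(\rho,g)|.$$
The function $\min(\rho,g)$ equals $\mu+t\chi$ far out and equals $\mu$ on $\Lambda_y$. Its variation is therefore at least $2t\chi$ if the line meets $\Lambda_y$. Integrating over lines and using (ii),
$$\Delta_t\le t\int\chi(y)\big(\mathrm{TV}_H(\psi)-P_H(\Lambda_y)\big)\,dy.$$

Also $0\le\log\rho_t-\log\rho\le(g-\rho)_+/\rho$, and $(g-\rho)_+/t$ decreases to $\chi(1-\psi)1_{\{\rho=\mu\}}$ as $t\to0$. Since $\chi$ is arbitrary, (10) gives
$$\mathrm{TV}_H(\psi)-P_H(\Lambda_y)\ge\frac\kappa{\mu(y)}\int_{\Lambda_y}(1-\psi)\quad\text{for almost every }y\in U.$$
Countably many $\psi$, dense in $W^{1,1}$ among the admissible ones, suffice. So do countably many balls $U$ and finitely many spaces $H$. This proves (a).

(b) At a relative interior point of $\Lambda(x_0)$, any subgradient of $\rho$ is orthogonal to $H$. It is thus a subgradient at $x_0$, and equals $\nabla\rho(x_0)$. Take $\chi\ge0$ supported close to $y_0$. On the support of $\chi\psi$, each $\partial_v\rho$ with $v\notin H$ then has constant sign and is bounded away from zero.

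Put $\rho_t=\rho-t\chi\psi$. For small $t$, a direction $v\notin H$ contributes $\pm tw_v\int\partial_v(\chi\psi)=0$ to $\Delta_t$. Hence $\Delta_t\le t\,\mathrm{TV}_H(\psi)\int\chi$. Divide (10) by $t$, let $t\to0$, and concentrate $\chi$ at $y_0$. ■

**Lemma 4 (Convex Bodies on the Grid)** *Given $D,\eta>0$, there are $\delta>0$ and $N_0$ with the following property. Let $K$ be a convex body of diameter at most $D$ whose chords parallel to stencil vectors have length at least $1/D$. Let $|\kappa|\le D$ and $N\ge N_0$. Then*
$$Q(K_N\triangle T)\ge Q(K_N)+(\kappa-\eta)|T|/N \tag{11}$$
*in each of the following cases.*

*(a) $K$ has inner bound $\kappa\le0$ or outer bound $\kappa$, and $T$ is a set of pixels on that side, within $\delta N$ of $\partial(NK)$.*

*(b) $K$ has global bound $\kappa$, and $T$ is any subset of $K_N$.*

**Proof:** We use induction on $k$. In dimension zero only (b) is needed, and it is trivial.

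(a) The body $K$ contains a ball whose radius is bounded below in terms of $D$. Take the gauge about its center. Put $x_p=(p-\theta)/N$ and $r(p)=\rho(x_p)$, where $\theta$ is a very small generic vector. Then every $x_p$ is a point of differentiability at which Lemma 3 applies. Moreover $r$ is smaller at every pixel of $K_N$ than at every pixel outside it. On $T$ we have $|r-1|\le C\delta\le1/2$.

Group the pixels according to the leaf of $x_p$, and call a typical group $L$. We claim that
$$Q(K_N\triangle T)-Q(K_N)\ge\begin{cases}\sum_L\big(Q_H(L\setminus T)-Q_H(L)\big)&\text{for inner }T,\\[2pt]\sum_LQ_H(L\cap T)&\text{for outer }T.\end{cases} \tag{12}$$

In the inner case, the left side is a sum over links from $p\in T$ to $q\notin T$. The term is $+w_v$ if $q\in K_N$ and $-w_v$ otherwise. For $p\in T$ and any $q=p\pm v$, set
$$e(p,q)=\begin{cases}\operatorname{sgn}(r(p)-r(q))&\text{if }r(p)\ne r(q),\\ 1_{\{q\notin T\}}&\text{if }r(p)=r(q).\end{cases}$$
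The left side is at least $\sum w_ve(p,q)$. Indeed, terms with $q\in T$ cancel, $e=-1$ when $q\notin K_N$, and $e\le1$ always.

Suppose $v\notin H(x_p)$, say $v\cdot\nabla\rho(x_p)>0$. Then $x_p$ is the forward end of a chord of a level set of $\rho$. For large $N$ this chord is longer than $2|v|/N$. Convexity gives $r(p-v)<r(p)<r(p+v)$, so the two terms for $v$ cancel.

If $v\in H(x_p)$, then $e=1_{\{q\notin T\}}$ for $q$ in the group of $p$, and $e=-1$ otherwise. These terms sum to the right side of (12). In the outer case use $\operatorname{sgn}(r(q)-r(p))$ instead; the same argument applies. This proves (12).

Split each $L$ into cosets of the lattice generated by $V\cap H$. After a linear change of coordinates, each coset is the pixel set of a translate of the leaf. Chords of the leaf are chords of a level set of $\rho$, and there are finitely many $H$. So the leaves meeting $T$ satisfy the diameter and chord hypotheses with one common constant.

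For inner $T$, Lemma 3(a) and part (b) in lower dimension bound each term of (12) below by $(\kappa/r-\eta/2)|L\cap T|/N$.

For outer $T$ we may assume $\kappa>0$, since the terms are nonnegative. Let $A$ be the part of $T$ in one coset. The leaf $\Lambda$ has inradius bounded below, so $\psi_A$ is supported inside a translate of $(N+C)\Lambda$. By (iii) and Lemma 3(b),
$$Q_H(A)\ge\frac{\kappa|A|}{r\,(N+C)}.$$
In both cases (11) follows for small $\delta$ and large $N$.

(b) Apply the scaled global bound to $\psi_{K_N\setminus T}$. By (ii) and (iii),
$$Q(K_N\setminus T)\ge Q(K_N)+\kappa|T|/N-CN^{k-2}.$$
This proves (11) unless $|T|\le CN^{k-1}/\eta$. In that case apply Lemma 2 with $\Gamma=\partial(NK)$ and $J=\lfloor\delta N/\ell\rfloor$. Since $|T|^{1/k}/J\to0$, fact (i) gives $2\omega\le Q(T')$ for large $N$. Hence
$$Q(K_N\setminus T)=Q(K_N\setminus T'')+Q(T')-2\omega\ge Q(K_N\setminus T'').$$
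Part (a) applies to $T''$, and $\kappa-\eta<0$, so (11) holds. ■

**Lemma 5 (Planar Shapes on the Grid)** *Let $K$ be a nonconvex planar shape with inner or outer bound $\kappa$, and let $\eta>0$. There is a $\delta>0$ such that, for large $N$, (11) holds for all pixel sets $T$ on that side within $\delta N$ of $\partial(NK)$.*

**Proof:** For each $v$, the function $\det(\cdot,v)$ on $\partial K$ changes its direction of monotonicity at finitely many maximal segments $e$ parallel to $v$, possibly points. A parallel line at small distance $\tau$ from $e$ cuts off a cap. The cap lies on one side of $\partial K$ and has area $\tau(|e|+o(1))$, where $|e|$ is the length of $e$. Call $e$ *active* if the cap is on the side under consideration.

The perimeter is the weighted sum of the variations of the functions $\det(\cdot,v)$ along $\partial K$. Replacing an arc by its chord increases none of them. For a cap at $e$, it lowers the variation by $2\tau|v|$ for each $v$ parallel to $e$. So every active segment satisfies
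$$2\sum_{v\parallel e}w_v|v|\le-\kappa|e|, \tag{13}$$
and in particular has positive length.

We also have $\kappa\le0$. On the inner side this follows from (13), since supporting lines give active segments. On the outer side, $K$ fails to be locally convex at some boundary point. Near that point it lies below a Lipschitz graph with arbitrarily short chords above the graph. Filling in under such a chord adds area and no perimeter.

On a lattice line $p+\mathbb Zv$, a *run* is a maximal sequence of consecutive pixels on the given side. Passing from $K_N$ to $K_N\triangle T$ lowers the number of cut links on the line by at most twice the number of runs contained in $T$.

We claim that, as $\delta\to0$ and $N\to\infty$, these runs scaled by $1/N$ are uniformly close, in Hausdorff distance, to active segments parallel to $v$. Any convergent sequence of such runs has its limit in a maximal segment $e\subset\partial K$ parallel to $v$, possibly a point. Near $e$, each of the lines enters the given side and leaves it again. This is impossible if $\det(\cdot,v)$ is monotone on an arc around $e$, since a nearby line then crosses that arc once. So the direction of monotonicity changes at $e$, and the run consists of the pixels on the chord of a cap on the given side, or on $e$ itself. These chords tend to $e$, which proves the claim.

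Fix a small $\eta'>0$. Shorten the active segments slightly and give them disjoint neighborhoods $U_e$. For small $\delta$ and large $N$, each run in $T$ has at least $(|e|-\eta')N/|v|$ pixels in $NU_e$, for some active $e\parallel v$. Runs for one $v$ are disjoint. So the total loss is at most
$$\sum_e\sum_{v\parallel e}\frac{2w_v|v|\,|T\cap NU_e|}{(|e|-\eta')N}.$$
By (13) and $\kappa\le0$, this is at most $(-\kappa+\eta)|T|/N$ when $\eta'$ is small. ■

### Noise tolerance

**Proof of Theorem 3:** For smooth $u$ sampled on the pixels of $R_j$, Riemann sums give $N^{1-d}G_N(u)\to G(u)$. For the boundary terms, sum over lattice lines in each direction $v$. The ends of the chords of a convex body vary continuously over the interior of its projection, and a planar boundary is treated one monotone arc at a time. In particular $h_j^N\to h_j$ and $c_N\to c$. By Lemma 1 it remains to prove $\gamma^N\to\gamma$.

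By coarea, $F_N(u)\ge\gamma^N\operatorname{osc}_N(u)$. Divide by $N^d$, pass to the limit, and take the infimum over smooth $u$. This gives $\limsup\gamma^N\le\gamma$.

For the reverse inequality assume $\gamma>-\infty$. Reversing all signs exchanges $F(S)$ and $F(R_j\setminus S)$, on the grid as well, and changes no margin. When $s_j=-1$ and $T\subset K_j$ is near $\partial K_j$, we have $G(T)=P(K_j\setminus T)-P(K_j)$. So by (3) every shape has an inner bound, and the convex shapes have long chords.

Suppose $\gamma^N\le\gamma'<\gamma$ along a subsequence. We may assume the minimum is attained at sets $S_N$ in one fixed region $R_j$. After reversing signs if necessary, $S_N$ contains at most half the pixels of $R_j$. We may also assume $|S_N|/N^d\to\alpha$.

*Case $\alpha>0$.* The images $f_s+1_{S_N}$ have discrete total variation $O(N^{d-1})$. Smooth them as in (iii) and rescale. On compact subsets of $\operatorname{int}\Omega$, the results are bounded in variation. They differ there from the unsmoothed images by $O(1/N)$ in $L^1$. A subsequence therefore converges to $f_s+1_S$, with $S\subset R_j$ and $|S|=\alpha$.

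Since $N^{1-d}\|Bf_s\|_1\to\mathrm{TV}(f_s)$, lower semicontinuity gives $G(S)\le\liminf N^{1-d}G_N(S_N)$. Thus $F(S)\le\gamma'\operatorname{osc}(S)$, contrary to (3).

*Case $\alpha=0$.* Now
$$NG_N(S_N)\le(h_j+2\gamma'+o(1))\,|S_N|. \tag{14}$$
Choose $\kappa$ and $\eta>0$ with $h_j+2\gamma'<\kappa-\eta$ and $\kappa<h_j+2\gamma$. By (3), $G(T)\ge\kappa|T|$ for every $T\subset R_j$ of small volume.

Let $\Gamma$ be the union of the boundaries $\partial K_i$ adjacent to $R_j$ on which $R_j$ is the lower side. For $T\subset R_j$ near one of them, $G(T)=P(K_i\triangle T)-P(K_i)$, and likewise on the grid. So $K_i$ has bound $\kappa$ on the side of $R_j$. An inner bound for a convex body is necessarily negative, since shrinking the body lowers its perimeter. Lemmas 4 and 5 therefore apply, and they supply a common small $\delta$.

Split $S_N=S'\cup S''$ by Lemma 2, using $N\Gamma$ and $J=\lfloor\delta N/\ell\rfloor$. If $\Gamma$ is empty, take $S'=S_N$. The parts of $S''$ near different boundaries are not linked, so (11) gives
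$$G_N(S'')\ge(\kappa-\eta)|S''|/N.$$

The set $S'$ has no link across $N\Gamma$. Thus $G_N(S')$ is the weight of all links of $\Omega_N$ leaving $S'$. An axis-parallel line meeting $S'$ either contains such a link or has all its pixels in $S'$. In the second case it has at least $cN$ of them, by the assumption on the frame. The Loomis–Whitney inequality, which bounds $|S'|^{d-1}$ by the product of the sizes of the coordinate projections, now gives
$$|S'|^{1-1/d}\le C\,G_N(S')+C|S'|/N.$$

Since $|S_N|=o(N^d)$, both $|S'|/N$ and $\omega$ are $o(|S'|^{1-1/d})$. For large $N$ it follows that
$$G_N(S_N)=G_N(S')-2\omega+G_N(S'')\ge(\kappa-\eta)|S_N|/N.$$
This contradicts (14). ■

**Proof of Corollary 1:** By Theorems 1 and 3, there is a $\kappa_0>0$ such that $\gamma^N\ge\kappa_0$ for all $2^m$ sign vectors and all large $N$. The functional $F_N$ depends affinely on $s=(s_1,\dots,s_m)$. So $F_N\ge\kappa_0\operatorname{osc}_N$ on every region, for every $s\in[-1,1]^m$.

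Let $u$ minimize (1) among images constant on regions. Its optimality conditions give an $s\in[-1,1]^m$ for which (6) holds, with $s_j$ equal to the sign of the jump across $\partial K_j$ whenever that jump is nonzero. With this $s$, the derivative of (1) at $u$ in any direction $\psi$ is at least
$$\sum_j\Big(\lambda F_N(\psi|_{R_j})-\sum_{R_j}(n-\bar n_j)\psi\Big)\ge(\lambda\kappa_0-\|n\|_\infty)\sum_j\operatorname{osc}_N(\psi|_{R_j})\ge0.$$
So $u$ solves (1). The numbers $h_j^N$ are bounded uniformly in $N$ and $s$, so (6) gives $\|u-f\|_\infty\le C\lambda$. For $\lambda\le\lambda_0=\min_{j\ge1}|a_j|/(3C)$, every jump keeps its sign. ■
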